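# SHARP LIMITS FOR SOURCE DETECTION, POWER ESTIMATION, AND LOCALIZATION IN LARGE LINEAR ARRAYS UNDER GAUSSIAN NOISE WITH UNKNOWN TEMPORAL COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With $N$ sensors and $T$ snapshots, $N/T\to c>0$, methods based on isolated eigenvalues find a source only if its power exceeds a positive constant. This paper treats a uniform linear array and a fixed number of well separated sources with i.i.d. symbols of finite eighth moment. The noise is Gaussian and spatially white, with a bounded but otherwise unknown temporal covariance. An algorithm is given that counts the sources, localizes them, and estimates their powers once these exceed $\sqrt{2\log N/(NJ)}$ by a fixed factor, where $J$ is an explicit functional of the limiting noise spectrum. If the noise covariance is also bounded below and the symbols are proper, this threshold is minimax optimal, constant included. For such noise and Gaussian sources of any fixed power, minimax lower bounds for power and angle estimation are derived, with estimators whose asymptotic variances come arbitrarily close to them.

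**Index Terms**— Random matrix theory, correlated noise, minimax detection, power estimation, direction of arrival.

## 1. INTRODUCTION

Suppose that $N$ sensors record $T$ snapshots of $K$ sources in temporally correlated noise. The correlation is unknown and no noise-only record is available. The task is to recover $K$, the powers, and the angles when $T\to\infty$, $N/T\to c>0$, and $K$ is fixed.

Vinogradova, Couillet, and Hachem solved this problem for powers above a constant $p_{\lim}>0$, for ARMA noise [1] and for unstructured covariances [2]. Their estimators use the isolated eigenvalues of the sample covariance matrix and the associated eigenvectors. Later work estimates a Toeplitz covariance and whitens the data [3], extends this to elliptical noise [4], or describes the isolated eigenvalues under separable noise [5]. The thresholds in these works remain of constant order. For white noise, MUSIC is analyzed in [6], and its improvement by Toeplitz rectification in [7].

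It is not surprising that the array geometry allows one to go below $p_{\lim}$: a union bound for the conventional beamformer already gives the order $\sqrt{\log N/N}$. The question addressed here is what the best possible method achieves when the $T\times T$ noise covariance is too large to be estimated. In colored noise it outperforms the conventional beamformer and falls strictly short of a receiver that knows the covariance. Under the assumptions of Section 2.2, the main results are as follows.

- The condition $p_k>p_{\lim}$ of [1, 2] can be replaced by $p_k\ge(1+\varepsilon)\sqrt{2\log N/(NJ)}$ (Proposition 2).
- For proper symbols and a noise covariance bounded below, the constant $J$ cannot be improved by any method based on the sample covariance matrix. No method at all improves it uniformly over the covariances with a given spectrum (Proposition 3).
- For such noise and Gaussian sources of fixed power, on either side of $p_{\lim}$, we find the limits of accuracy of power and angle estimation (Proposition 5).

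Several ingredients are borrowed. Eigenvector overlaps were computed by Ledoit and Péché [8], and spectral measures in the direction of a spike by Noiry [9]. Lemma 2 is an averaged quantum ergodicity statement; Lin and Pan [10] prove entrywise versions under regularity conditions not needed here. Optimizing a spectral function for detection appears in [11, 12]. The converses use the truncated second moment method [13] and integration by parts on the unitary group, as in [14].

Section 2 recalls the random matrix theory (RMT) needed and describes the model. Section 3 states the results, which are proved in Section 4.

## 2. BACKGROUND ON RMT AND SYSTEM MODEL

### 2.1. Background

For an $n\times n$ matrix $B$, put $\tau(B)=n^{-1}\operatorname{tr}B$ and $B^\circ=B-\tau(B)I$. For Hermitian $B$, put $\sigma^2(B)=\tau((B^\circ)^2)$. The letter $C$ denotes constants independent of $T$.

Let $V=WR^{1/2}$, where $W$ is $N\times T$ with i.i.d. $\mathcal{CN}(0,1/T)$ entries and $c_T=N/T\to c\in(0,\infty)$. The matrix $R$ is deterministic, $0\preceq R\preceq r_+I$, and its eigenvalue distribution converges to $\nu\ne\delta_0$. Write $\nu_j=\int r^jd\nu$ and $\Sigma_0=VV^H$.

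**Theorem 1** ([15, 16]). *The eigenvalue distribution of $\Sigma_0$ converges almost surely (a.s.) to a compactly supported law $\mu$, whose Stieltjes transform satisfies*

$$m(z)=\Big(-z+\int\frac{r\,\nu(dr)}{1+cm(z)r}\Big)^{-1},\qquad \Im z>0.\tag{1}$$

*The function $m$ extends continuously to $\mathbb R\setminus\{0\}$, where $\mu$ has density $\Im m/\pi$.*

By (1), $\mu$ has mean $\nu_1$, variance $c\nu_2$, and third central moment $c^2\nu_3$.

We use the following standard Gaussian facts. First, $\mathbb P(\|W\|>C+x)\le e^{-T(1+x^2)}$ for $x\ge0$, so the moments in Theorem 1 also converge. Next, let $\chi$ be a fixed noncommutative polynomial in $X=V^HV$ and continuous functions of $R$. By Wick's formula,

$$\langle\chi\rangle=\lim\mathbb E\,\tau(\chi)$$

exists. If $\chi$ is a polynomial in $X$ and $R$, then $\mathbb E\tau(\chi)$ is a polynomial in $c_T$ and the $\tau(R^j)$, up to $O(1/T)$. By the Poincaré inequality, products of such normalized traces have variance $O(T^{-2})$.

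Finally, let $s$ have i.i.d. centered entries of unit variance and finite eighth moment. By [17, Lemma 2.7], for deterministic $B$,

$$\mathbb E|s^HBs-\operatorname{tr}B|^4\le C(\operatorname{tr}BB^H)^2.\tag{2}$$

### 2.2. System model

An angle $\theta$ is represented by its spatial frequency $\omega=d\sin\theta\in\mathbb R/\mathbb Z$, where $d$ is the sensor spacing. The steering vector is $a(\omega)=N^{-1/2}(e^{-2\pi in\omega})_{n=0}^{N-1}$. As in [1], the observation is

$$Y=GS^H+V,\qquad G=[\sqrt{p_1}\,a(\omega_1),\dots,\sqrt{p_K}\,a(\omega_K)],\qquad \Sigma=YY^H.\tag{3}$$

Here $K\ge0$ is fixed. The entries of $\sqrt T S\in\mathbb C^{T\times K}$ are independent of $W$ and i.i.d., with a fixed centered law of unit variance and finite eighth moment. They are called *proper* if $\mathbb Es^2=0$.

The powers and frequencies may depend on $T$, subject to $p_k\le p_+$ and $|\omega_k-\omega_l|\ge4N^{-2/3}$ for $k\ne l$, distances being taken on the circle. Where stated, we also assume

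$$R\succeq r_-I\quad\text{for a constant }r_->0.\tag{4}$$

Let $\mathcal O(R)=\{\Theta^HR\Theta:\Theta\text{ unitary}\}$.

## 3. SOURCE DETECTION, POWER ESTIMATION, AND LOCALIZATION

### 3.1. Bulk eigenvectors behavior

Let $g(z)=m(z)(czm(z)+c-1)$. In [1], a source of power $p$ is found through a root of $pg(x)=1$. A weak source creates no root, but it changes $a^H(\Sigma-z)^{-1}a$ in its own direction by about $p\,m(z)g(z)$. For a polynomial $f$, we therefore set

$$\ell(f)=-\frac1{2\pi i}\oint f(z)m(z)g(z)\,dz$$

on a large counterclockwise circle. In terms of the moments $\mu_j$ of $\mu$,

$$\ell(x^n)=c\sum_{i+j+l=n-1}\mu_i\mu_j\mu_l+(1-c)\sum_{i+j=n-1}\mu_i\mu_j.\tag{5}$$

Define, with the supremum over real polynomials,

$$J=\sup_f\{2\ell(f)-\operatorname{Var}_\mu(f)\}.\tag{6}$$

Linear polynomials correspond to the conventional beamformer and give $J\ge1/(c\nu_2)$.

**Proposition 1.** *Under (4), $J=\int\psi^2d\mu$, where $\psi(0)=-\nu_{-1}/c$ and*

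$$\psi(x)=cx\big(3(\Re m(x))^2-(\Im m(x))^2\big)+2(c-1)\Re m(x),\qquad x>0.$$

*Moreover $1/(c\nu_2)\le J\le J_0:=\nu_{-2}/c$. Both inequalities are strict unless $\nu$ is a point mass.*

The gain over the beamformer can be arbitrarily large. For $c>1$, the atom of $\mu$ at zero gives $J\ge(c-1)\nu_{-1}^2/c^3$. For the AR(1) noise simulated in [1], with parameter $a$, one has $\nu_2=\nu_{-1}=(1+a^2)/(1-a^2)$. Hence $c\nu_2J\to\infty$ as $a\to1$.

### 3.2. Source detection

Let $D=\lceil\log\log N\rceil$ and $\hat\mu_j=\tau(\Sigma^j)$. Compute $\hat\ell=(\hat\ell_1,\dots,\hat\ell_D)^{\mathsf T}$ from (5), using $c_T$ and the $\hat\mu_j$. Set

$$\hat\beta=\Big([\hat\mu_{i+j}-\hat\mu_i\hat\mu_j]_{i,j=1}^D+\frac{I}{\log N}\Big)^{-1}\hat\ell,\qquad \hat J=\hat\ell^{\mathsf T}\hat\beta,$$

$$B_1=\frac{\Sigma}{\sigma(\Sigma)},\qquad B_2=\hat J^{-1/2}\sum_{j=1}^D\hat\beta_j\Sigma^j,\qquad \Gamma_i(\omega)=\sqrt N\,a(\omega)^HB_i^\circ a(\omega).$$

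The algorithm uses only $\Sigma$ and $T$.

1. Maximize $\Gamma=\max(\Gamma_1,\Gamma_2)$ over the part of the circle not yet deleted. Stop if nothing remains or if the maximum is at most $\sqrt{2\log N}+2$.
2. Otherwise record the maximizer $\check\omega$, delete the open arc of radius $2N^{-2/3}$ around it, and return to step 1. Let $\hat K$ be the number of recorded points.
3. For each $\check\omega$, maximize $a(\omega)^H\Sigma^\circ a(\omega)$ over $|\omega-\check\omega|\le1/(2N)$. Call the maximizer $\hat\omega$ and the maximum $\hat p$.

**Proposition 2.** *Assume that, for every $k$,*

$$\liminf p_k\sqrt{N/(2\log N)}>J^{-1/2},\tag{7}$$

*where $J=\infty$ is allowed. Then $\mathbb P(\hat K=K)\to1$ and, after relabeling,*

$$\hat p_k-p_k=O_P(N^{-1/2}),\qquad \hat\omega_k-\omega_k=O_P(N^{-3/2}/p_k).$$

*If the powers are fixed and positive and the threshold in step 1 is replaced by $N^{1/4}$, then a.s. $\hat K=K$ for large $T$, $\hat p_k\to p_k$, and $N(\hat\omega_k-\omega_k)\to0$.*

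For the converse, fix an arc of positive length. Under $\mathcal H_0$ there is no source. Under $\mathcal H_1$ there is one source of power $p$, with frequency uniform on the multiples of $1/N$ in the arc.

**Proposition 3.** *Assume (4), proper symbols, and $\limsup p\sqrt{NJ/(2\log N)}<1$. The total variation distance between $\mathcal H_0$ and $\mathcal H_1$ tends to zero:*

1. *for the laws of $\Sigma$;*
2. *for the laws of $Y$, when the noise covariance is drawn uniformly from $\mathcal O(R)$;*
3. *for the laws of $Y$ with $R$ known, if the condition on $p$ holds with $J_0$ in place of $J$.*

By item 2, the worst-case false alarm and miss probabilities of any test over $\mathcal O(R)$ sum to at least $1-o(1)$. Adding the same further sources under both hypotheses cannot increase the distance, so counting fails too. Taking two disjoint arcs shows that localization fails.

If $R$ is known to be Toeplitz, the threshold of item 3 can be reached by estimating $R$, in the spirit of [3]. Let $\hat R$ be the Toeplitz matrix with $j$th diagonal $N^{-1}\sum_t[Y^HY]_{t,t+j}$ for $|j|\le D$, and zero otherwise.

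**Proposition 4.** *Assume (4) and $[R]_{t,t+j}=\mathbf r_j$ for a fixed absolutely summable sequence. With $B_2=Y\hat R^{-2}Y^H/\sigma(Y\hat R^{-2}Y^H)$, Proposition 2 holds with $J_0$ in place of $J$.*

### 3.3. Power estimation and localization

Assume now (4), Gaussian symbols, fixed positive powers, and fixed distinct frequencies. With $R_p=R+pI$ and $X=V^HV$, define

$$\begin{aligned}I_1(p)&=\sup_f\big\{2\langle f(X)\rangle-\langle(f(X)R_p)^2\rangle\big\},\\ I_2(p)&=c^{-1}\sup_f\big\{2\langle Xf(X)R^{-1}\rangle-\langle Xf(X)^2R_p\rangle\big\},\end{aligned}\tag{8}$$

over real polynomials. We will see that

$$I_2(p)=\int_{x>0}\frac{(1-c-2cx\,\Re m(x))^2}{px+1/(c|m(x)|^2)}\,\mu(dx).\tag{9}$$

For a fixed degree $n$, let $I_i^{(n)}$ be the maxima in (8) over $\deg f\le n$, attained at $f_i$. Then $I_i^{(n)}\uparrow I_i$. The quadratic forms are positive definite because $\mu$ has infinite support.

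Put $\Pi=I-aa^H$, $\gamma=\|\Pi a'\|=\pi\sqrt{(N^2-1)/3}$, and $b=\Pi a'/\gamma$, where $a=a(\omega)$. Let

$$\Psi_1(\omega)=a^H\Sigma f_1(\Pi\Sigma)a,\qquad \Psi_2(\omega)=\Re\,b^H\Sigma f_2(\Pi\Sigma)a.$$

Following Le Cam's one-step principle, set

$$\tilde p_k=\frac{\Psi_1(\hat\omega_k)-\langle f_1(X)R\rangle}{I_1^{(n)}},\qquad \tilde\omega_k=\hat\omega_k+\frac{\Psi_2(\hat\omega_k)}{\gamma\hat p_kI_2^{(n)}}.\tag{10}$$

All brackets involved are polynomials in $c$, $p$, and finitely many $\nu_j$, $j\ge1$. In (10), including in $f_i$, they are evaluated at $c_T$, $\hat p_k$, and $\hat\nu_j$. Here the $\hat\nu_j$ are obtained from the $\hat\mu_j$ by inverting the triangular relations $\mu_j=c^{j-1}\nu_j+\cdots$ given by (1), with $c=c_T$.

**Proposition 5.** *Under the assumptions of this subsection, fix $k$ and write $p=p_k$.*

1. *For every $n\ge0$, in law,*
$$\sqrt T(\tilde p_k-p)\to\mathcal N\big(0,1/I_1^{(n)}(p)\big),\qquad \sqrt{2T}\,\gamma p\,(\tilde\omega_k-\omega_k)\to\mathcal N\big(0,1/I_2^{(n)}(p)\big).$$
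2. *For every small $\delta>0$ and all estimators $\bar p,\bar\omega$ based on $Y$,*
$$\liminf\,\sup\,T\,\mathbb E(\bar p-p')^2\ge\frac1{I_1(p)},\qquad \liminf\,\sup\,2T\gamma^2p^2\,\mathbb E(\bar\omega-\omega')^2\ge\frac1{I_2(p)}.$$
*The suprema run over noise covariances in $\mathcal O(R)$ and over true values $p'$ (respectively $\omega'$) of source $k$ within $\delta$ of $p$ (respectively $\omega_k$). For estimators based on $\Sigma$, such as those of [1, 2], the covariance may be held equal to $R$.*

## 4. PROOFS

### 4.1. Two lemmas

**Lemma 1.** *Let $\xi$ be uniform on the unit sphere of $\mathbb C^n$, let $B$ be Hermitian, and put $\varphi(t)=\mathbb Ee^{t\xi^HB^\circ\xi}$. If $|t|\|B^\circ\|\le n/2$, then*

$$\log\varphi(t)\le\frac{t^2\sigma^2(B)}{2n}+\frac{|t|^3\|B^\circ\|^3}{n^2}.$$

*Moreover $\log\varphi(t)=t^2\sigma^2(B)/(2n)+o(1)$, uniformly over $\|B\|\le C$ and $0\le t\le C\sqrt{n\log n}$.*

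*Proof.* For $\zeta\sim\mathcal{CN}(0,I_n)$, we have $\mathbb E\varphi(t\|\zeta\|^2/n)=\det(I-tB^\circ/n)^{-1}$. The upper bound follows from Jensen's inequality and $|\log(1-x)+x+x^2/2|\le|x|^3$ for $|x|\le1/2$.

On $[0,\infty)$, $\varphi$ is nondecreasing and at least one. With $t'=t/(1+n^{-1/4})$, Cauchy–Schwarz gives

$$\det(I-t'B^\circ/n)^{-1}\le\varphi(t)+\det(I-2t'B^\circ/n)^{-1/2}\,\mathbb P(\|\zeta\|^2>n+n^{3/4})^{1/2}.$$

The last term is at most $n^Ce^{-\sqrt n/C}$, which gives the lower bound. ∎

**Lemma 2.** *Assume (4), fix $j\in\mathbb Z$, and let $M=WR^jW^H$. There is a function $F_j$ with $0\le F_j(x)\le Cx$ such that $\mathbb E\tau(Mf(\Sigma_0))\to\int fF_j\,d\mu$ for all polynomials $f$. The Stieltjes transform of $F_j\mu$ is $m\int r^je(r)\,d\nu$, where $e(r)=(1+cmr)^{-1}$.*

*Write matrices in an eigenbasis of $\Sigma_0$, with eigenvalues $\lambda_i$, and let $k_\eta(x)=4\eta^2/(x^2+4\eta^2)$. For real $f$ and $\eta>0$,*

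$$\limsup\mathbb E\frac1N\sum_{i,l}k_\eta(\lambda_i-\lambda_l)\big|[M-f(\Sigma_0)]_{il}\big|^2\le\int(F_j-f)^2d\mu+C\eta.\tag{11}$$

*Proof.* We may take $R=\operatorname{diag}(r_t)$. Fix $z=x+i\eta$, and put $Q=(\Sigma_0-z)^{-1}$ and $\mathcal G=W^HQW$.

For a set $E$ of one or two indices, let $Q_E$ be the resolvent with the columns $W_E$ removed, and let $H=W_E^HQ_EW_E$. The resolvent identity gives

$$\mathcal G_{EE}=H(I+R_EH)^{-1},\qquad (I+R_EH)^{-1}=I-R_E\mathcal G_{EE}.$$

The second matrix is bounded in every $L^q$. Since $W_E$ is independent of $Q_E$ and $|\operatorname{tr}(Q_E-Q)|\le2/\eta$, we have $H\to cmI$ in every $L^q$, uniformly in $E$. Hence, with errors uniformly small in every $L^q$,

$$\mathcal G_{tt}=cm\,e(r_t)+o(1),\qquad \mathcal G_{st}=\frac{H_{st}}{\det(I+R_EH)}=H_{st}\big(e(r_s)e(r_t)+o(1)\big)\quad(s\ne t).$$

The first relation gives $\mathbb E\tau(MQ)\to m\int r^je\,d\nu$. As $0\le M_{ii}\le C\lambda_i$, this proves the claims on $F_j$.

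For $s\ne t$, we have $\mathbb E|H_{st}|^2=NT^{-2}(\Im m/\eta+o(1))$ and $\mathbb E|H_{st}|^4=O(T^{-2})$. With $\beta=\int r^j|e|^2d\nu$, it follows that

$$\mathbb E\tau(MQMQ^H)=\frac1N\sum_{s,t}r_s^jr_t^j\,\mathbb E|\mathcal G_{st}|^2\to c|m|^2\int r^{2j}|e|^2d\nu+\frac{\Im m}{\eta}\beta^2.\tag{12}$$

Since $\Im(me)=|e|^2\Im m$,

$$\beta=\frac{\int F_j(\lambda)|\lambda-z|^{-2}d\mu}{\int|\lambda-z|^{-2}d\mu}\le C.$$

By Cauchy–Schwarz, the second term in (12) is at most $\int F_j^2|\lambda-z|^{-2}d\mu$. The first is at most $C\min(1,|m|^2)$, because $\int|e|^2d\nu\le C\beta$ and $cmre=1-e$. Its integral over $x$ is bounded uniformly in $\eta$, as $\mu$ has compact support.

A residue computation gives

$$\frac\eta\pi\int\tau(MQMQ^H)\,dx=\frac1N\sum_{i,l}k_\eta(\lambda_i-\lambda_l)|M_{il}|^2.$$

The expected integrand is at most $C_\eta/(1+x^2)$, so dominated convergence proves (11) for $f=0$. Expanding the square and using $k_\eta(0)=1$ gives the general case. ∎

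### 4.2. Proof of Proposition 1 and of (9)

By (1), the Stieltjes transforms of $F_{-1}\mu$, $F_0\mu$, and $F_2\mu$ are respectively

$$\nu_{-1}m+cmg,\qquad -g,\qquad (\nu_1-z-1/m)/c.$$

Thus $\psi=(F_{-1}-\nu_{-1})/c$ satisfies $\ell(f)=\int f\psi\,d\mu$ and $\int\psi\,d\mu=0$. Polynomials are dense in $L^2(\mu)$, so $J=\int\psi^2d\mu$. Likewise

$$I_2=\sup_f\int\big(2fF_0-f^2(F_2+px)\big)d\mu=\int_{x>0}\frac{F_0^2}{F_2+px}\,d\mu.$$

Stieltjes inversion and $F_j(0)=0$ give the stated formulas.

If $J=1/(c\nu_2)$, then $\psi=(x-\nu_1)/(c\nu_2)$. By (5), $\ell((x-\nu_1)^2)=c\nu_1$, so $\nu_3=\nu_1\nu_2$. This forces $\nu$ to be a point mass.

For the upper bound, take $M=WR^{-1}W^H$. Keep the diagonal terms in (11), and let $\eta\to0$ and $f\to F_{-1}$. This yields

$$N^{-1}\sum_i(M^\circ_{ii})^2\to c^2J\quad\text{in }L^1.\tag{13}$$

Since $\mathbb E\sigma^2(M)\to c\nu_{-2}$, we get $N^{-1}\mathbb E\sum_{i\ne l}|M_{il}|^2\to c^2(J_0-J)$.

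With $R$ diagonal and $w_t$ the columns of $W$,

$$[M,\Sigma_0]=\sum_{s<t}(r_t/r_s-r_s/r_t)\,[w_sw_s^H,w_tw_t^H].$$

The commutators on the right are orthogonal in $L^2$, each with mean square Frobenius norm $(2c^2+o(1))N/T^2$. Therefore

$$2c^2(\nu_2\nu_{-2}-1)=\lim N^{-1}\mathbb E\sum_{i\ne l}(\lambda_i-\lambda_l)^2|M_{il}|^2\le C(J_0-J).$$

The left side is positive unless $\nu$ is a point mass. ∎

### 4.3. Proof of Propositions 2 and 4

Write $x=\tilde O(y)$ if a.s. $|x|\le(\log N)^Cy$ for all large $T$, uniformly in the frequencies and in $z$. An index $0$ marks quantities computed from $V$ instead of $Y$. Let

$$\kappa(\omega)=|a(\omega)^Ha(0)|^2\le\min\{1,(2N|\omega|)^{-2}\}.$$

*Step 1: expansion.* Choose a constant $\rho\ge8p_+$ such that a.s. $\|\Sigma\|,\|\Sigma_0\|\le\rho/2$ for large $T$. For $|z|=\rho$, let $Q_0=(\Sigma_0-z)^{-1}$, $\tilde Q_0=(V^HV-z)^{-1}$, $m_0=\tau(Q_0)$, and $\tilde m_0=\tau(\tilde Q_0)$. Then $g_0=zm_0\tilde m_0=m_0(c_Tzm_0+c_T-1)$ satisfies $|p_kg_0|\le1/2$. We claim that

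$$\begin{gathered}|a(\omega)^HQ_0^\circ a(\omega')|+\|a(\omega)^HQ_0VS\|=\tilde O(N^{-1/2}),\\ \|S^H\tilde Q_0S-\tilde m_0I\|=\tilde O(N^{-1/5}).\end{gathered}\tag{14}$$

For the first line, write $V=UV_1$, with $U$ Haar and independent of $(V_1,S)$. Use Lemma 1 with $t=\pm\sqrt N$, polarization, and $\mathbb P(|\xi_1|>x)=(1-x^2)^{N-1}$. A union bound over nets of polynomial size completes the argument.

For the second line, expand $\tilde Q_0$ in powers of $V^HV/z$. On $\|\Sigma_0\|\le\rho/2$, (2) bounds the $L^4$ norm of the supremum over $z$ by $CT^{-1/2}$. Markov's inequality and Borel–Cantelli then apply.

With $L=[G,VS]$, Woodbury's identity reads $(\Sigma-z)^{-1}=Q_0-Q_0L\Omega^{-1}L^HQ_0$, where

$$\Omega=\begin{bmatrix}G^HQ_0G&I+G^HQ_0VS\\ I+S^HV^HQ_0G&zS^H\tilde Q_0S\end{bmatrix}=\begin{bmatrix}m_0\operatorname{diag}(p_k)&I\\ I&z\tilde m_0I\end{bmatrix}+\tilde O(N^{-1/5}).$$

Put $u^2=\|G^Ha(\omega)\|^2=\sum_kp_k\kappa(\omega-\omega_k)$. Then

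$$a^H\big((\Sigma-z)^{-1}-Q_0\big)a=\sum_k\frac{p_km_0g_0}{1-p_kg_0}\kappa(\omega-\omega_k)+\tilde O(N^{-1/5}u^2+N^{-1/2}u+N^{-1}).$$

The matrix $\Sigma-\Sigma_0$ has rank at most $2K$, and $C^D$ is bounded by a power of $\log N$. So the moments of order at most $2D$ of $\Sigma$ and $\Sigma_0$ differ by $\tilde O(1/N)$.

Also, $\hat J$ is the maximum of the penalized empirical version of (6). Testing fixed polynomials gives $\liminf\hat J\ge J$ and $\liminf\hat J^0\ge J$ a.s. Hence the polynomials defining $B_i$ and $B_i^0$ have coefficients $\tilde O(1)$ that differ by $\tilde O(1/N)$. Cauchy's formula now yields

$$\Gamma_i(\omega)=\Gamma_i^0(\omega)+\sum_k\alpha_{ik}\kappa(\omega-\omega_k)+\tilde O(N^{3/10}u^2+u+N^{-1/2}),\tag{15}$$

with real amplitudes $\alpha_{ik}=\tilde O(\sqrt Np_k)$ satisfying

$$\alpha_{1k}=\frac{\sqrt Np_k}{\sigma(\Sigma_0)},\qquad \alpha_{2k}=\sqrt Np_k\big((\hat J^0)^{1/2}+\tilde O(p_k)\big).$$

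The first formula uses $m_0g_0/(1-p_kg_0)=-z^{-2}+O(z^{-3})$. The second uses the definition of $\hat J^0$.

Let $\alpha_k=\max_i\alpha_{ik}$. By (7), $\alpha_k\ge(1+\varepsilon)\sqrt{2\log N}$ eventually, for some $\varepsilon>0$: use $\alpha_{1k}$ if $p_k\ge N^{-1/4}$, and $\alpha_{2k}$ otherwise. Let $\mathcal A_k$ be the open arc of radius $N^{-2/3}$ around $\omega_k$. Outside it, $\kappa(\omega-\omega_k)\le N^{-2/3}$. With $\Gamma^*=\max_i|\Gamma_i^0|$, (15) gives

$$|\Gamma|\le\Gamma^*+o(1)\ \text{ off }\textstyle\bigcup_k\mathcal A_k,\qquad |\Gamma-\alpha_k\kappa(\cdot-\omega_k)|\le\Gamma^*+o(\alpha_k)\ \text{ on }\mathcal A_k.\tag{16}$$

*Step 2: the noise term.* We have $\sigma(B_i^0)\le1$ and $\|B_i^0\|=\tilde O(1)$. Conditionally on $V_1$, Lemma 1 gives $\mathbb P(|\Gamma_i^0(\omega)|>x)\le3e^{-x^2/2}$ for $x\le\log N$.

Take a union bound over a regular grid of $N\lceil\log N\rceil$ points. By Bernstein's inequality for trigonometric polynomials, moving to the nearest grid point changes $\Gamma_i^0$ by at most $\pi\|\Gamma_i^0\|_\infty/\log N$. Thus, for each fixed $h$, with probability tending to one,

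$$\sup\Gamma^*\le\sqrt{2\log N}+1,\qquad \sup_{|\omega-\omega_k|\le h/N}\Gamma^*\le(\log N)^{1/4}+1.$$

*Step 3: counting.* On these events, $\Gamma$ exceeds the threshold at every $\omega_k$ and nowhere outside the arcs. Each deletion removes one whole arc and meets no other. Hence $\hat K=K$.

On $\mathcal A_k\cap\{|\omega-\omega_k|>h/N\}$, we have $\Gamma/\alpha_k\le(2h)^{-2}+(1+\varepsilon)^{-1}+o(1)$, which is below one for large $h$. For $|t|\le h$, the ratio $\Gamma(\omega_k+t/N)/\alpha_k$ tends uniformly to $(\sin\pi t/\pi t)^2$. Therefore $N(\check\omega_k-\omega_k)\to0$ in probability.

For fixed powers, $\Gamma^*=\tilde O(1)$ by (14), while $\alpha_{1k}\asymp\sqrt N$. The almost sure claims then follow from (16) and from (15) with $i=1$.

*Step 4: rates.* For $|t|\le1$ and $a=a(\omega_k+t/N)$, write $a^H\Sigma^\circ a=p_k\kappa(t/N)+e(t)$. Since $\mathbb E\Sigma=GG^H+\tau(R)I$, both $\mathbb Ee$ and $\mathbb Ee'$ are $O(N^{-2/3})$.

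Bilinear forms of $\Sigma$ in bounded deterministic vectors have variance $O(1/N)$, and the $t$-derivatives of $a$ are bounded. Applying $\sup|f|\le\int_{-1}^1(|f|+|f'|)$ to $e-\mathbb Ee$ and its derivative gives $\sup(|e|+|e'|)=O_P(N^{-1/2})$.

Now $\kappa(t/N)\le1-t^2/C$, and the search window contains $t=0$ with probability tending to one. So its maximizer satisfies $p_k\hat t^2/C\le|\hat t|\sup|e'|$, and $|\hat p_k-p_k|\le\sup|e|$. This proves Proposition 2.

*Toeplitz case.* The $j$th diagonal of $\hat R_0$, $|j|\le D$, has mean $(1-|j|/T)\mathbf r_j$ and variance $O(N^{-2})$. Hence $\|\hat R_0-R\|\to0$ a.s. The rank bound gives $\|\hat R-\hat R_0\|=\tilde O(1/N)$.

The matrix $\hat R_0$ depends only on $V^HV$, so it is independent of $(U,S)$. As in (14),

$$\|a^HV\hat R_0^{-2}S\|=\tilde O(N^{-1/2}),\qquad S^H\hat R_0^{-2}S=\tau(\hat R_0^{-2})I+\tilde O(N^{-1/5}).$$

Also $\tau(\hat R_0^{-2})\to\nu_{-2}$ and $\sigma^2(V\hat R_0^{-2}V^H)\to c\nu_{-2}$. Expanding $Y\hat R_0^{-2}Y^H$ gives (15) with $\alpha_{2k}=\sqrt Np_k(\sqrt{J_0}+o(1))$. The rest of the proof is unchanged. ∎

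### 4.4. Proof of Proposition 3

*Step 1: reduction to Gaussian symbols.* Only $Y^Ha$ depends on the source. Split its noise into a white part of variance $r_-/T$ and an independent remainder. It then suffices to compare $T$ independent copies of $\epsilon s+\zeta$, where $\epsilon^2=p/r_-$ and $\zeta\sim\mathcal{CN}(0,1)$, for the given law of $s$ and for the Gaussian law.

Replacing $s$ by $s'=s1_{\{|\epsilon s|\le1\}}$ costs $O(T\epsilon^8)\to0$ in total variation. The density of $\epsilon s'+\zeta$ relative to that of $\zeta$ is $\mathbb E\exp(2\epsilon\Re(\bar s'x)-\epsilon^2|s'|^2)\ge e^{-2|x|-1}$. By properness, the moments of $\epsilon s'$ of order at most two agree for the two laws up to $O(\epsilon^3)$. By Taylor's formula, the densities differ by at most $C\epsilon^3e^{C|x|}$.

The $\chi^2$ divergence per coordinate is therefore $O(p^3)=o(1/T)$, and the comparison is uniform over $\mathcal O(R)$. We may assume Gaussian symbols.

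*Step 2: likelihood ratios.* The $n\asymp N$ candidate steering vectors $a_j$ are orthonormal. Work under $\mathcal H_0$, and put $t=Tp$, $\vartheta=t^2/N=O(\log N)$, and $M=WR_p^{-1}W^H$. The likelihood ratio of $Y$ for direction $j$ is $L_j=\det(I+pR^{-1})^{-1}e^{ta_j^HMa_j}$. We have

$$\tau(M)=\tau(R_p^{-1})+O_P(1/N),\qquad \sigma^2(M)=c_T\tau(R_p^{-2})+O_P(1/N),$$

$$\log\det(I+pR^{-1})=t\,\tau(R_p^{-1})+\tfrac12Tp^2\tau(R_p^{-2})+O(Tp^3).$$

Hence $L_j=\exp(ta_j^HM^\circ a_j-\vartheta\sigma^2(M)/2+o_P(1))$, with a remainder that depends only on the spectrum of $M$.

Represent $W$ in law as $U\Phi W_1$ with independent factors. Here $W_1RW_1^H$ is diagonal, $U$ is Haar, and $\Phi$ is diagonal with independent uniform phases. The matrix $\Sigma$ does not depend on $\Phi$. By Jensen's inequality and Scheffé's lemma, item 1 follows if $n^{-1}\sum_j\mathbb E_\Phi L_j\to1$ in probability.

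Split $(W_1R_p^{-1}W_1^H)^\circ=\Delta+O$ into its diagonal and off-diagonal parts. Put $v=\tau(\Delta^2)$ and $w=\tau(O^2)$. By (13) and $p\to0$, $v\to c^2J$ in probability. Thus, for some $\varepsilon>0$, with probability tending to one,

$$\|M\|\le C,\qquad \vartheta v\le2(1-\varepsilon)\log N.$$

Condition on such a $W_1$. With $\xi_j=U^Ha_j$ and $M_\Phi=\Delta+\Phi O\Phi^H$, define

$$Z_j=\mathbb E_\Phi\,e^{t\xi_j^HM_\Phi\xi_j-\vartheta(v+w)/2},\qquad E_j=\{t\xi_j^H\Delta\xi_j\le\vartheta v+\tfrac\varepsilon2\log N\}.$$

It remains to show that $n^{-1}\sum_jZ_j\to1$ in probability.

*Step 3: truncated moments.* Lemma 1 gives $\mathbb EZ_j=1+o(1)$. Applied to $M_\Phi+s\Delta$ with $s=\varepsilon/4$, it also gives

$$\mathbb EZ_j1_{E_j^c}\le\exp\big(s^2\vartheta v/2-s\varepsilon\log N/2+o(1)\big)\le2N^{-\varepsilon^2/16}.$$

For $l\ne j$, the vector $\xi_l$ is uniform on the sphere of $\xi_j^\perp$, given $\xi_j$. Compressing $M_\Phi$ to this space changes its trace by $O(1)$ and does not increase its Frobenius norm. As $t/N\to0$, Lemma 1 gives $\mathbb EZ_jZ_l\le1+o(1)$.

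For $l=j$, let $\Phi'$ be an independent copy of $\Phi$ and let $q=\tau(\Phi O\Phi^H\Phi'O\Phi'^H)$. Then $\sigma^2(M_\Phi+M_{\Phi'}-\Delta)=v+2w+2q$. Bounding $1_{E_j}$ by $\exp(\vartheta v+\frac\varepsilon2\log N-t\xi_j^H\Delta\xi_j)$ gives

$$\mathbb EZ_j^21_{E_j}\le\exp\big(\vartheta v/2+\tfrac\varepsilon2\log N+o(1)\big)\,\mathbb Ee^{\vartheta q}.$$

The variable $q$ is centered, and changing one phase changes it by at most $4\|O\|^2/N$. The bounded differences inequality gives $\mathbb Ee^{\vartheta q}\le e^{C\vartheta^2/N}\to1$. So $\mathbb EZ_j^21_{E_j}\le2N^{1-\varepsilon/2}=o(n)$.

Thus $n^{-1}\sum_jZ_j1_{E_j}$ has mean $1+o(1)$ and variance $o(1)$. This proves item 1.

Under item 2, the observation has the law of $Y\Theta$ with $\Theta$ Haar. Its conditional law given $Y$ depends only on $\Sigma$, so item 1 applies.

For item 3, repeat Steps 2 and 3 with $\Phi=I$, $O=0$, and $\Delta=(W_1R_p^{-1}W_1^H)^\circ$. Then $v\to c^2J_0$. ∎

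### 4.5. Proof of Proposition 5, item 2

Since the other sources can be simulated, we may take $K=1$. Averaging an estimator over $Y\mapsto Y\Theta$ gives a function of $\Sigma$ whose risk is at most the supremum of the original risk over $\mathcal O(R)$. Moreover, the law of $\Sigma$ is constant on this orbit, for any $K$. It therefore suffices to bound the Fisher information of $\Sigma$.

*Step 1: the scores.* Put

$$y=Y^Ha,\quad Z=\Pi Y,\quad X=Z^HZ,\quad B=R^{-1},\quad A=R_p^{-1},\quad u=Ay,\quad v=Z^Hb.$$

Then $Z$ is a noise matrix with $N-1$ rows in a basis of $a^\perp$, independent of $u\sim\mathcal{CN}(0,A/T)$. The density of $Y$ is proportional to $\exp(-T\operatorname{tr}XB-Ty^HAy)$.

Let $\mathcal P$ be the space of polynomials in $X$ and continuous functions of $R$. For $\chi\in\mathcal P$, set

$$q_1(\chi)=\sqrt T\big(u^H\chi u-\tau(\chi A)\big),\qquad q_2(\chi)=\sqrt T\,v^H\chi u.$$

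The scores of $Y$ for $p$ and $\omega$ are $\sqrt Tq_1(I)$ and $2\sqrt T\gamma p\,\Re q_2(B)$. Those of $\Sigma$ are their conditional expectations given $\Sigma$. The limiting covariances of $q_1$ and $q_2$ are

$$(\chi,\chi')_1=\langle\chi A\chi'^HA\rangle,\qquad (\chi,\chi')_2=c^{-1}\langle X\chi A\chi'^H\rangle.$$

Fix $i$, and let $\mathbb H$ be the Hilbert completion of $\mathcal P$ for $(\cdot,\cdot)_i$. Its norm is dominated by a multiple of $\|\chi\|_*=\langle\chi^H\chi\rangle^{1/2}$. Multiplication by a fixed element of $\mathcal P$ is continuous for $\|\cdot\|_*$.

For a polynomial $f$, put $\iota_1f=R_pf(X)R_p$ and $\iota_2f=f(X)R_p$. Then $q_i(\iota_if)$ is a function of $\Sigma$ up to $o(1)$ in $L^2$, because

$$y^Hf(X)y=a^H\Sigma f(\Pi\Sigma)a,\qquad v^Hf(X)y=b^H\Sigma f(\Pi\Sigma)a.$$

Let $\mathcal I\subset\mathbb H$ be the closure of the $\iota_if$. Let $\mathcal N$ be the closure of the $\chi\in\mathcal P$ for which $\mathbb E[q_i(\chi)\mid\Sigma]\to0$ in $L^2$. Then $\mathcal N\perp\mathcal I$. We will prove that $\mathcal N=\mathcal I^\perp$.

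*Step 2: elements of $\mathcal N$.* For a word $\beta$ in $B$ and $X$, define

$$\mathcal D\beta=\sum_{\beta=\beta_1B\beta_2}\big(\langle\beta_1\rangle B\beta_2-\langle\beta_1B\rangle\beta_2\big),$$

and extend linearly. We claim that, for every polynomial $h=h(X)$,

$$h\big([B,X]\beta-\mathcal D\beta\big)\in\mathcal N.\tag{17}$$

Replace $(Y,R)$ by $(Y\Theta,\Theta^HR\Theta)$ with $\Theta$ Haar. This changes none of the scalars considered. Given the new $Y$, the Haar density of $\Theta$ is proportional to $\exp(-T\operatorname{tr}XB-Ty^HAy)$.

Let $\partial_{st}$ be the complexified derivative on the unitary group that acts by $\partial_{st}B=[E_{st},B]$ and $\partial_{st}A=[E_{st},A]$, where the $E_{st}$ are matrix units. Integration by parts shows that, for any smooth matrix function $\Xi$,

$$\operatorname{tr}\Xi\big([B,X]+[A,yy^H]\big)-T^{-1}\sum_{s,t}\partial_{st}\Xi_{st}\tag{18}$$

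has zero conditional mean given the new $Y$, hence given $\Sigma$.

Take $\Xi=\beta uw^Hh$, with $w=u$ if $i=1$ and $w=v$ if $i=2$. Let $\mathcal D_T$ be $\mathcal D$ with $\tau$ in place of $\langle\cdot\rangle$. Since $\sum_{s,t}[PE_{st}P']_{st}=\operatorname{tr}P\operatorname{tr}P'$, expression (18) equals

$$\begin{aligned}&w^Hh([B,X]\beta-\mathcal D_T\beta)u+(w^Hhu)\big(y^H\beta u-\tau(\beta)\big)-(w^Hhy)\big(u^H\beta u-\tau(\beta A)\big)\\&\quad-1_{\{i=1\}}\big(\tau(hA)\,y^H\beta u-\tau(h)\,u^H\beta u\big).\end{aligned}$$

If $i=2$, the second and third terms are products of two factors that are each $O(T^{-1/2})$ in $L^4$.

If $i=1$, the terms after the first equal

$$\big(u^Hhu-\tau(hA)\big)\big(y^H\beta u-\tau(\beta)\big)-\big(u^Hhy-\tau(h)\big)\big(u^H\beta u-\tau(\beta A)\big)$$

plus products of normalized traces. The displayed part is $O(1/T)$ in $L^2$. Centering the first term given $Z$ adds further products of normalized traces. The sum of all these products has variance $O(T^{-2})$, and it has mean $O(1/T)$ because (18) is centered.

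In both cases, $\sqrt T$ times (18) equals $q_i(h([B,X]\beta-\mathcal D\beta))+o(1)$ in $L^2$. This proves (17).

*Step 3: density.* Let $\mathcal K$ be the closure of $\mathcal N+\{f(X)\}$. We show that $\mathcal K=\mathbb H$.

Apply Lemma 2 with $j=0$ to $\Sigma_0=ZZ^H$ and $M=ZBZ^H$. In the eigenbasis, split each entry of $M-f(\Sigma_0)$ with weights $k_\eta$ and $1-k_\eta$. By (11), the first part is small for $f$ near $F_0$ and $\eta$ small. The second has entries

$$[M,\Sigma_0]_{il}\,\frac{\lambda_l-\lambda_i}{(\lambda_l-\lambda_i)^2+4\eta^2}.$$

Approximate this fraction uniformly by polynomials in $(\lambda_i,\lambda_l)$, then multiply by $Z^H$ on the left and by $Z$ on the right. This shows that $XBX$ is a $\|\cdot\|_*$-limit of finite sums

$$f(X)+\sum h_1(X)[B,X]h_2(X).\tag{19}$$

The same then holds for $X^2B=XBX-X[B,X]$.

We now show that every word in $B$ and $X$ lies in $\mathcal K$, by induction on its number $n$ of letters $B$. The case $n=0$ is immediate. Write a word as $h(X)B\beta'$, where $\beta'$ has $n-1$ such letters. By (17) and the induction hypothesis, $h_1[B,X]h_2\beta'\in\mathcal K$ for all polynomials $h_1,h_2$. By (19), $h_1X^2B\beta'\in\mathcal K$ for every $h_1$.

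Let $e_l=(I-X^2/\rho^2)^l$, with $\rho$ large enough that $\|X\|\le\rho$ outside an event of exponentially small probability. Since $X^2$ divides $I-e_l$, we have $h(I-e_l)B\beta'\in\mathcal K$. The sequence $\langle e_l\rangle$ is decreasing, and there are two cases.

- If $\langle e_l\rangle\to0$, then $he_lB\beta'\to0$.
- Otherwise, apply (17) with left factor $he_l$ and $\beta=e_lB\beta'$. By induction,
$$he_l[B,X]e_lB\beta'-\langle e_l\rangle he_lB\beta'\in\mathcal K.$$
The first term tends to zero, because $x(1-x^2/\rho^2)^l\to0$ uniformly on $[0,\rho]$. So the distance from $he_lB\beta'$ to $\mathcal K$ tends to zero.

In both cases $hB\beta'\in\mathcal K$. Continuous functions of $R$ are uniform limits of polynomials in $B$, so $\mathcal K=\mathbb H$.

*Step 4: conclusion.* We have $(f,\iota_1f)_1=\langle|f|^2(X)\rangle$ and $(f,\iota_2f)_2=c^{-1}\langle X|f|^2(X)\rangle$. Hence $\|f\|_i^2+\|\iota_if\|_i^2\le C(f,\iota_if)_i$.

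Let $\chi\perp\mathcal I$. Choose $\chi_0\in\mathcal N$ and $f$ with $\|\chi-\chi_0-f\|_i\le\varepsilon$. Pairing with $\iota_if$ gives $(f,\iota_if)_i\le\varepsilon\|\iota_if\|_i$, so $\|f\|_i\le C\varepsilon$. Thus $\chi\in\mathcal N$, and $\mathcal N=\mathcal I^\perp$.

The squared distance from $\chi\in\mathcal P$ to $\mathcal N$ is therefore $\sup_f\{2\Re(\chi,\iota_if)_i-\|\iota_if\|_i^2\}$. For $(i,\chi)=(1,I)$ and $(2,B)$, real polynomials suffice, and the values are $I_1(p)$ and $I_2(p)$. Since $q_2$ is circular, the Fisher informations of $\Sigma$ are at most

$$T\big(I_1(p)+o(1)\big)\qquad\text{and}\qquad 2T\gamma^2p^2\big(I_2(p)+o(1)\big).$$

They are also uniformly $O(T)$ and $O(T\gamma^2)$, by comparison with those of $Y$.

The van Trees inequality [18] bounds the Bayes quadratic risk below by the reciprocal of the mean Fisher information plus the information of the prior. Take a fixed smooth prior of finite information on $(p,p+\delta)$, respectively on $(\omega_k-\delta,\omega_k+\delta)$. As $I_1$ is nonincreasing, Fatou's lemma gives item 2. ∎

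### 4.6. Proof of Proposition 5, item 1

First take $K=1$ and deterministic real $f_1,f_2$, with the notation above. At the true frequency, $\Psi_1=y^Hf_1(X)y$ and $\Psi_2=\Re\,v^Hf_2(X)y$. Given $Z$, the first is a Gaussian quadratic form and the second is Gaussian. Their rescaled conditional variances converge in probability, by the Poincaré inequality. Hence

$$\sqrt T\big(\Psi_1-\tau(f_1R_p)\big)\to\mathcal N\big(0,\langle(f_1R_p)^2\rangle\big),\qquad \sqrt{2T}\,\Psi_2\to\mathcal N\big(0,c^{-1}\langle Xf_2^2R_p\rangle\big).\tag{20}$$

A change of the true frequency amounts to multiplying $Y$ by a diagonal unitary matrix, so $\mathbb E_\omega\Psi_i(\omega)$ is constant. Differentiating shows that $-\mathbb E\Psi_i'$ is the covariance of $\Psi_i$ with the score for $\omega$. Thus

$$\mathbb E\Psi_1'=0,\qquad \mathbb E\Psi_2'/\gamma\to-pc^{-1}\langle Xf_2B\rangle.$$

The Poincaré inequality gives $\operatorname{Var}(\Psi_i'/\gamma)=O(1/T)$, and $\sup_\omega|\Psi_i''|=O_P(\gamma^2)$. By Proposition 2, $\gamma(\hat\omega_k-\omega_k)=O_P(T^{-1/2})$. Therefore

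$$\Psi_i(\hat\omega_k)=\Psi_i(\omega_k)+(\hat\omega_k-\omega_k)\,\mathbb E\Psi_i'+o_P(T^{-1/2}).\tag{21}$$

For $K>1$, let $Y_*$ and $\Sigma_*$ contain only source $k$ and the noise. Let $\mathcal S$ be the span of $a,a',a''$ at $\omega_k$. The values $\Psi_i(\omega_k)$ and $\Psi_i'(\omega_k)/\gamma$ are fixed polynomials in forms $e^H\Sigma^je'$, with bounded $e,e'\in\mathcal S$.

Each term of $e^H(\Sigma^j-\Sigma_*^j)e'$ begins and ends with a factor of the type $e^H\Sigma_*^ha(\omega_l)$ or $e^H\Sigma_*^hY_*S_{\cdot l}$, $l\ne k$, or its conjugate. Both types are $O_P(N^{-1/2})$. For the first, the projection of $a(\omega_l)$ on $\mathcal S$ is $O(1/N)$, and the law of $\Sigma_*$ is invariant under unitaries fixing $\mathcal S$ pointwise. For the second, $S_{\cdot l}$ is independent of $Y_*$. So the other sources contribute $O_P(1/N)$, and (20) and (21) persist with the same limits.

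Finally, Section 2.1 and the rank bound give $\hat\nu_j=\tau(R^j)+O_P(1/T)$. The estimated $f_i$ are thus consistent, and the estimated brackets $\langle X^j\rangle$ and $\langle X^jR\rangle$ are within $O_P(1/T)$ of the corresponding normalized traces. By (20) and (21) for monomials, estimating the coefficients changes $\tilde p_k$ and $\gamma\tilde\omega_k$ by $o_P(T^{-1/2})$. At the maximizers,

$$\langle f_1\rangle=\langle(f_1R_p)^2\rangle=I_1^{(n)},\qquad \langle Xf_2B\rangle=\langle Xf_2^2R_p\rangle=cI_2^{(n)}.$$

Substituting (20) and (21) in (10) proves item 1. ∎

## 5. CONCLUSIONS

For well separated sources in spatially white Gaussian noise, the constant power threshold of [1, 2] can be replaced by $\sqrt{2\log N/(NJ)}$. With proper symbols and a noise covariance bounded above and below, this is the exact minimax threshold. Not knowing an unstructured covariance then costs the factor $\sqrt{J_0/J}$ in power, whereas not knowing a summable Toeplitz covariance costs nothing. For Gaussian sources of fixed power, $I_1$ and $I_2$ give the limits of power and angle estimation. All results are asymptotic, and sources separated by only a few beamwidths are not covered.

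## 6. REFERENCES

[1] J. Vinogradova, R. Couillet, and W. Hachem, "A new method for source detection, power estimation, and localization in large sensor networks under noise with unknown statistics," in *Proc. IEEE ICASSP*, 2013.

[2] J. Vinogradova, R. Couillet, and W. Hachem, "Statistical inference in large antenna arrays under unknown noise pattern," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[3] J. Vinogradova, R. Couillet, and W. Hachem, "Estimation of Toeplitz covariance matrices in large dimensional regime with application to source detection," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[4] E. Terreaux, E. Jay, F. Pascal, and J.-P. Ovarlez, "A robust framework for model order selection in correlated large-dimensional CES noise," arXiv:2606.06426, 2026.

[5] X. Ding and F. Yang, "Spiked separable covariance matrices and principal components," *Ann. Statist.*, vol. 49, 2021.

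[6] P. Vallet, X. Mestre, and P. Loubaton, "Performance analysis of an improved MUSIC DoA estimator," arXiv:1503.01271, 2015.

[7] P. Vallet and P. Loubaton, "On the performance of MUSIC with Toeplitz rectification in the context of large arrays," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[8] O. Ledoit and S. Péché, "Eigenvectors of some large sample covariance matrix ensembles," *Probab. Theory Related Fields*, vol. 151, 2011.

[9] N. Noiry, "Spectral measures of spiked random matrices," arXiv:1903.11731, 2019.

[10] Z. Lin and G. Pan, "Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators," arXiv:2404.18173, 2024.

[11] H. Li, A. Aue, and D. Paul, "High-dimensional general linear hypothesis tests via non-linear spectral shrinkage," arXiv:1810.02043, 2018.

[12] B. D. Robinson and V. Latimer, "Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions," arXiv:2502.02006, 2025.

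[13] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[14] B. Collins, A. Guionnet, and E. Maurel-Segala, "Asymptotics of unitary and orthogonal matrix integrals," *Adv. Math.*, vol. 222, 2009.

[15] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[16] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[17] Z. D. Bai and J. W. Silverstein, "No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices," *Ann. Probab.*, vol. 26, 1998.

[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
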